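# KERNEL SPECTRAL CLUSTERING OF GAUSSIAN MIXTURES AT THE SCALE OF THE EIGENVALUE SPACING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The normalized Laplacian of an inner-product kernel on $n$ samples of a high dimensional Gaussian mixture is known to be close in spectral norm to a spiked random matrix. Even for standard Gaussian data, the norm of the error can be of order $\sqrt{\log n/n}$, far above the spacing $1/n$ of the eigenvalues. This article proves a local version of the approximation, valid for unequal and possibly singular covariances. On $m$ consecutive eigenvectors of the model, the error has size $\sqrt m/n$ up to logarithms. As a consequence, away from one explicit point per component, every eigenvalue of the Laplacian lies within $\mathcal O(\log^2 n/n)$ of the corresponding eigenvalue of the model. This is optimal up to the logarithm. We also obtain eigenvector approximation down to nearly microscopic gaps, delocalization, and the law of the leading eigenvalues in the critical window of two-class isotropic clustering.

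***Index Terms*—** Spectral clustering, kernel matrices, Gaussian mixtures, relative perturbation bounds, phase transition

## 1. INTRODUCTION

Spectral clustering reads the groups in a data set from a few eigenpairs of a graph Laplacian [1]. Its analysis in high dimension rests on El Karoui's linearization of kernel matrices [2], which was extended to Laplacians of Gaussian mixtures in [3] for radial kernels and by Kusmenko and Couillet [4] for inner-product kernels. Theorem 1 of [4] states that the Laplacian $L'$ and an explicit model $\hat L'$ satisfy $\|L'-\hat L'\|\to0$. Rates for such kernel approximations, also for larger sample sizes, are given in [5, 6]. However, no bound on this norm can locate individual eigenvalues more precisely than $n^{-1/2}$, whereas edge eigenvalues typically fluctuate on the scale $n^{-2/3}$ and bulk eigenvalues are $1/n$ apart. Local laws and edge limits have recently been proved for sample covariance matrices with dependent coordinates [7, 8], but they do not compare a kernel Laplacian with its linearization.

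The purpose of this work is to make that comparison, on the same sample, at all scales down to $1/n$ up to logarithms. The difficulty is that the error is a function of the same data as the model. We decouple the two by a random rotation which differs from the identity by a matrix of bounded rank. Rotational invariance was used for the eigenvectors of a linear spiked model in [9]. Weighting a perturbation by the square root of a resolvent is an established idea [10, 11], and our eigenvalue counting bound adapts an argument of [12]. All proofs are in the appendices.

*Notation:* The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius and nuclear norms $\|\cdot\|_F$ and $\|\cdot\|_*$. The all-ones vector of $\mathbb R^n$ is $\mathbb 1$, and $g[S]$ is the entrywise image of $S$ under $g$. Constants in $\lesssim$ and $\mathcal O(\cdot)$ do not depend on $n$; for matrices, $\mathcal O(\cdot)$ refers to the spectral norm. A bound holds *with high probability* (w.h.p.) if, for every $s>0$, it holds with probability at least $1-n^{-s}$ for large $n$, with a constant that may depend on $s$.

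## 2. SYSTEM MODEL

Partition $\{1,\dots,n\}$ into classes $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_a$. If the labels are random, we condition on them. For $i\in\mathcal C_a$ let
$$x_i=\mu_a+w_i,\qquad w_i=C_a^{1/2}\zeta_i,$$
with independent $\zeta_i\sim\mathcal N(0,I_p)$. The matrices $X,W,Z$ have columns $x_i,w_i,\zeta_i$.

**Assumption 1.** *The number $K$ is fixed, $p/n\to c\in(0,\infty)$, and $n/n_a$, $\|C_a\|$ and $\|\mu_a-\mu_b\|$ are bounded.*

The bound on $\|C_a\|$ is not displayed in [4], but the model there has bounded norm only if it holds. We require neither a lower bound on the $C_a$ nor any relation between them.

**Assumption 2.** *The function $f$ is three times differentiable, $f(0)\ne0$, $f'(0)\neq0$, and*
$$f(t)=\sum_{r=0}^3\frac{f^{(r)}(0)}{r!}t^r+\mathcal O(t^4)\qquad(t\to0).\tag{1}$$

Changing the sign of $f$ if necessary, we take $f(0)>0$. Put $P=I_n-\mathbb 1\mathbb 1^T/n$ and
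$$S=\tfrac1pPX^TXP,\qquad A=f[S],\qquad D=\operatorname{diag}(A\mathbb 1).$$
Following [4], we study the rescaled Laplacian with its trivial eigenvector removed,
$$L'=n\frac{f(0)}{f'(0)}\left(D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\mathbb 1\mathbb 1^TD^{1/2}}{\mathbb 1^TD\mathbb 1}\right).$$

Let $j_a$ be the indicator vector of $\mathcal C_a$, $J=[j_1,\dots,j_K]$ and $P_a=\operatorname{diag}(j_a)$. Define
$$g(t)=\frac{f(t)-f(0)-f'(0)t}{f'(0)},\qquad \gamma=\frac{f''(0)}{2f'(0)},\qquad T_{ab}=\frac1p\operatorname{tr}C_aC_b,$$
$$\tau_a=\frac1p\operatorname{tr}C_a,\qquad d_a=g(\tau_a),\qquad \Delta=\sum_ad_aP_a.$$
After multiplying out its low rank term, the model of [4, Theorem 1] reads
$$\hat L'=S+P\Big(\Delta+\frac\gamma pJTJ^T\Big)P.\tag{2}$$
We write $\mathcal E=L'-\hat L'$, and denote by $\lambda_k$ and $\hat\lambda_k$ the eigenvalues of $L'$ and $\hat L'$ in decreasing order. Assumptions 1 and 2 are in force throughout.

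## 3. MAIN RESULTS

The first result says that the error is much smaller on a narrow spectral window of the model than on the whole space.

**Theorem 1.** *W.h.p., simultaneously for all spectral projectors $\Pi$ of $\hat L'$ associated with a union of at most two intervals,*
$$\|\Pi\,\mathcal E\,\Pi\|\lesssim\frac{\sqrt{(\operatorname{rank}\Pi+\log n)\log n}}{n}.\tag{3}$$
*In particular, w.h.p.,*
$$\|L'-\hat L'\|\lesssim\sqrt{\log n/n}.\tag{4}$$
*The bound (4) does not require condition (1).*

By the Borel–Cantelli lemma, (4) gives the almost sure convergence in [4], now with a rate that Proposition 1 below shows to be sharp. Up to logarithms, (3) is what one would obtain if $\mathcal E$ were a Wigner matrix independent of $\hat L'$, with entries of size $1/n$.

To use (3) we need to count the eigenvalues of the model in short intervals. They can accumulate at the points $d_a$, as happens for $K=1$ and $p<n$. We therefore set
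$$\kappa(x)=\min\{1,|x-d_1|,\dots,|x-d_K|\}.$$

**Lemma 1.** *W.h.p., for all real $x$ and $\eta$ with $n\eta\kappa(x)\ge\log n$,*
$$\#\{k:|\hat\lambda_k-x|\le\eta\}\lesssim n\eta/\kappa(x).$$

This turns Theorem 1 into a relative bound. For $z=x+\mathrm i\eta$ let
$$R_z=\big((\hat L'-x)^2+\eta^2\big)^{1/2}.$$

**Theorem 2.** *W.h.p., for all $z=x+\mathrm i\eta$ with $n\eta\kappa(x)\ge\log n$,*
$$\big\|R_z^{-1/2}\,\mathcal E\,R_z^{-1/2}\big\|\lesssim\frac{\log n}{\sqrt{n\eta\kappa(x)}}.$$

The error is thus a small perturbation at every resolution $\eta\gg\log^2n/(n\kappa)$, and individual eigenpairs can be compared. Define, with $1/0=\infty$,
$$\eta_k=\frac{\log^2n}{n\,\kappa(\hat\lambda_k)},\qquad \delta_k=\min_{j\ne k}|\hat\lambda_j-\hat\lambda_k|,\qquad \sigma_k^2=\sum_{j\neq k}\frac1{(\hat\lambda_j-\hat\lambda_k)^2}.$$

**Theorem 3.** *W.h.p., for all $k\le n$ and all unit eigenvectors $u_k$ of $L'$ and $\hat u_k$ of $\hat L'$ associated with $\lambda_k$ and $\hat\lambda_k$,*
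$$|\lambda_k-\hat\lambda_k|\lesssim\min\big\{\eta_k,\sqrt{\log n/n}\big\},\tag{5}$$
$$\sin\angle(u_k,\hat u_k)\lesssim\min\big\{\eta_k\sigma_k,\sqrt{\eta_k/\delta_k}\big\},\tag{6}$$
$$\|u_k\|_\infty\lesssim\frac{\log^2n}{\kappa(\lambda_k)\sqrt n}.\tag{7}$$

At a fixed distance from the $d_a$, the error in (5) is $\mathcal O(\log^2n/n)$ for outliers, edge eigenvalues and bulk eigenvalues alike. No regularity of the limiting spectrum is needed. Any limit theorem for these eigenvalues of the model, on a scale much larger than $\log^2n/n$, therefore holds for the Laplacian. By (6), the eigenvectors agree asymptotically as soon as $\delta_k\gg\log^2n/n$, whereas the Davis–Kahan theorem would require $\delta_k\gg\sqrt{\log n/n}$.

## 4. SPECIAL CASE

We now take $C_a=I_p$ for all $a$. Then $\hat L'=S+dP$ with $d=g(1)$. This case already shows how far the general bounds can be improved.

**Proposition 1.** *Let $K=1$, $C_1=I_p$ and $f'(1)\ne f'(0)$. There is $\nu>0$ with the following properties.*

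*(i) With probability tending to one, $\|L'-\hat L'\|\ge\nu\sqrt{\log n/n}$.*

*(ii) For any deterministic numbers $s_{k,n}$,*
$$\liminf_n\mathbb P\Big(\max_k|\lambda_k-\hat\lambda_k-s_{k,n}|\ge\nu/n\Big)\ge\tfrac12 .$$

*(iii) If $f$ is affine near $0$ and $c<1/2$, then $\lambda_{p+2}-\hat\lambda_{p+2}\ge\nu/\sqrt n$ with probability tending to one.*

Hence (4) is sharp. When $c>1$ and $d\ne0$, all $\kappa(\hat\lambda_k)$ are bounded below w.h.p., so (ii) shows that (5) is sharp up to $\log^2n$, even after deterministic corrections. By (iii), the loss of accuracy at the points $d_a$ cannot be avoided.

Next we resolve the transition at which two classes become visible in the spectrum. Let $\Lambda_0<\Lambda_1<\cdots$ be the almost surely simple eigenvalues of the stochastic Airy operator $-\partial_x^2+x+2b'_x$ on $\mathbb R_+$. Here $b'$ is white noise and the boundary condition is $\phi'(0)=w\phi(0)$, or $\phi(0)=0$ if $w=\infty$; see [13].

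**Corollary 1.** *Let $K=2$, $C_1=C_2=I_p$ and $d+(1+c^{-1/2})^2>0$. Put*
$$N=n-1,\qquad m_n=(N^{-1/2}+p^{-1/2})^{-2/3},\qquad\theta_n=\frac{n_1n_2}{np}\|\mu_1-\mu_2\|^2,$$
*and suppose that $m_n(1-\theta_n\sqrt{p/N})\to w\in(-\infty,\infty]$. Then, jointly for finitely many fixed $k$,*
$$m_n^2\sqrt{p/N}\,\Big(\lambda_k-d-\big(1+\sqrt{N/p}\big)^2\Big)\Rightarrow-\Lambda_{k-1}.$$
*Moreover, the angle between the line of $u_k$ and that of the $k$-th eigenvector of $S$ tends to zero in probability.*

The condition on $d$ only keeps the trivial eigenvalue $0$ below the edge. Throughout the critical window, which has width $n^{-1/3}$, the kernel shifts the leading eigenvalues by $d$ and asymptotically returns the ordinary principal components.

## 5. CONCLUSIONS

The spiked model of [4] describes the kernel Laplacian of a Gaussian mixture almost down to the eigenvalue spacing, much more accurately than its norm error suggests. Away from $K$ explicit points, questions about eigenvalue fluctuations and weakly separated eigenvectors thereby reduce to the same questions for a matrix that is quadratic in the data. We have not determined the optimal power of the logarithm in (5). The proof also uses Gaussianity in an essential way, through rotational invariance within classes, and other distributions remain open.

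## APPENDIX A. PROOF OF THEOREM 1

Put $\varepsilon=\sqrt{\log n/n}$. Let $\mathcal V_a$ be the space of vectors supported on $\mathcal C_a$ and orthogonal to $j_a$. Let $\mathbb G=\prod_aSO(\mathcal V_a)$ act on $\mathbb R^n$, fixing every $j_a$.

Each $O\in\mathbb G$ commutes with $P$, $P_a$ and $JTJ^T$, and $ZO$ has the law of $Z$. Writing $S_O=O^TSO$ and viewing (2) as a function of $S$, we obtain
$$S_O\overset{\text{law}}=S,\qquad \hat L'(S_O)=O^T\hat L'(S)O.\tag{8}$$

We use the following standard facts.

**(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\ell\sqrt{2t}$ with probability at most $2e^{-t}$. Also $\mathbb P(\|Z\|>3\sqrt n+\sqrt p)\le 2e^{-2n}$.

**(F2)** The unit sphere of an $m$-dimensional space has a $1/4$-net of at most $9^m$ points. The norm of a symmetric operator is at most twice the largest absolute value of its quadratic form on the net [14, Chapter 4].

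**(F3)** If $O$ is Haar distributed on $\mathbb G$ and $\varphi$ is $\ell$-Lipschitz for $\|\cdot\|_F$, then
$$\mathbb P(\varphi(O)\ge\mathbb E\varphi+t)\le\exp\big(-(\min_an_a-3)t^2/(24\ell^2)\big)$$
[15, Theorem 5.17].

Apply (F3) to $\pm\operatorname{dist}(\cdot,\mathcal A)$, where $\mathcal A$ has measure at least $1/2$. For $t\geq1$ this gives
$$\operatorname{dist}(O,\mathcal A)\lesssim\sqrt{t/n}\quad\text{with probability at least }1-e^{-t}.\tag{9}$$
For a fixed unit vector $u$, the coordinates of $O^Tu$ are $1$-Lipschitz in $O$. Their means are the coordinates of the projection of $u$ on the span of the $j_a$, which are $\mathcal O(n^{-1/2})$. Thus
$$\|O^Tu\|_\infty\lesssim\varepsilon\quad\text{w.h.p.}\tag{10}$$

### A.1. Global estimates

For a symmetric matrix $S$ define
$$E(S)=g[S]-\Delta-\frac\gamma pJTJ^T.$$
Given a constant $B$, let $\mathcal S$ be the set of symmetric matrices such that

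- **(a)** $\|S\|\le B$, $|S_{ij}|\le B\varepsilon$ for $i\ne j$, and $|S_{ii}-\tau_a|\le B\varepsilon$ for $i\in\mathcal C_a$;
- **(b)** $\|E(S)\|\le B\varepsilon$;
- **(c)** $|j_a^TE(S)j_b|\le B\log n$ and $|\operatorname{tr}P_aE(S)|\le B\log n$ for all $a,b$.

**Lemma 2.** *For every $s$ there is $B$ such that $\mathbb P(S\notin\mathcal S)\le n^{-s}$ for large $n$. Without condition (1), this remains true for (a) and (b).*

*Proof.* A translation of the data does not change $S$. We may therefore assume $\sum_an_a\mu_a=0$, so that $\|\mu_a\|\lesssim1$.

Let $i\in\mathcal C_a$ and $j\in\mathcal C_b$ be distinct, and stack columns $i$ and $j$ of $XP$ into $y\in\mathbb R^{2p}$. This Gaussian vector has a mean $\bar y$ of bounded norm and covariance $\Sigma=\Sigma_0+\mathcal O(1/n)$, where $\Sigma_0=\operatorname{diag}(C_a,C_b)$. We have $pS_{ij}=y^TQy$ with $Q=\frac12\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. The $r$-th cumulant of this quadratic form is
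$$2^{r-1}(r-1)!\big[\operatorname{tr}(Q\Sigma)^r+r\,\bar y^T(Q\Sigma)^{r-1}Q\bar y\big]=2^{r-1}(r-1)!\operatorname{tr}(Q\Sigma_0)^r+\mathcal O(1).$$
The last trace vanishes for odd $r$. The first four cumulants are thus $\mathcal O(1)$, $pT_{ab}+\mathcal O(1)$, $\mathcal O(1)$ and $\mathcal O(n)$. Consequently
$$\mathbb ES_{ij}=\mathcal O(n^{-1}),\qquad\mathbb ES_{ij}^2=\frac{T_{ab}}p+\mathcal O(n^{-2}),\qquad|\mathbb ES_{ij}^3|+\mathbb ES_{ij}^4=\mathcal O(n^{-2}).$$
The same formula for one column, with $Q=I$, shows that $\mathbb E(S_{ii}-\tau_a)$ and $\mathbb E(S_{ii}-\tau_a)^2$ are $\mathcal O(1/n)$. All fixed moments of the entries of $S$ are bounded.

Let $\tilde Z$ be the Frobenius projection of $Z$ onto the convex set $\{\|Z\|\le3\sqrt n+\sqrt p\}$, and build $\tilde S$ from $\tilde Z$. Then $\|\tilde S\|\lesssim1$, and $Z\mapsto\tilde S$ is $\mathcal O(n^{-1/2})$-Lipschitz in Frobenius norm. The entries of $\tilde S$ and $S$ have exponentially close means. By (F1) there is a constant $B_0$ such that the event
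$$\Omega=\{\tilde Z=Z,\ \text{and (a) holds with }B_0\}$$
has probability at least $1-n^{-s-4}$.

For $i\neq j$, let $Y_{ij}$ be the value of $g$ at $\tilde S_{ij}$ clipped to $[-B_0\varepsilon,B_0\varepsilon]$, and set $Y_{ii}=0$. For $i\in\mathcal C_a$, let $d_a+h_i$ be the value of $g$ at $\tilde S_{ii}$ clipped to $[\tau_a-B_0\varepsilon,\tau_a+B_0\varepsilon]$. On $\Omega$,
$$E(S)=Y-\frac\gamma pJTJ^T+\operatorname{diag}(h).\tag{11}$$
Use Taylor's formula on $\Omega$, the Cauchy–Schwarz inequality off $\Omega$, and the moments above. This gives $\mathbb EY_{ij}=\gamma T_{ab}/p+\mathcal O(n^{-2})$ and $\mathbb Eh_i=\mathcal O(1/n)$. Hence
$$\Big\|\mathbb EY-\frac\gamma pJTJ^T\Big\|\lesssim\frac1n.\tag{12}$$

Since $|g'|\lesssim\varepsilon$ on $[-B_0\varepsilon,B_0\varepsilon]$, the function $Z\mapsto u^TYu'$ is $\mathcal O(\varepsilon/\sqrt n)$-Lipschitz for unit vectors $u,u'$. By (F1) and (F2), w.h.p.,
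$$\|Y-\mathbb EY\|\lesssim\varepsilon,\qquad|j_a^T(Y-\mathbb EY)j_b|\lesssim\log n.$$
Furthermore $|h_i|\lesssim\varepsilon$. The sum $\sum_{i\in\mathcal C_a}h_i$ is $\mathcal O(1)$-Lipschitz with bounded mean, so it is $\mathcal O(\sqrt{\log n})$ w.h.p. Now (b) and (c) follow from (11) and (12).

Without (1), the Taylor remainder at zero is $o(|t|^3)$. The right side of (12) becomes $o(n^{-1/2})$, which still yields (b). ∎

**Lemma 3.** *If the sample matrix $S$ satisfies (a) and (b), then $\mathcal E=PE(S)P+\mathcal O(1/n)$.*

*Proof.* Write $A=f(0)\mathbb 1\mathbb 1^T+f'(0)F$ with $F=S+g[S]$. Then $\|F\|\lesssim1$ and $PFP=\hat L'+PE(S)P$. Since $S\mathbb 1=0$, the vector $r=F\mathbb 1$ satisfies
$$|r_i|\le\sum_j|g(S_{ij})|\lesssim\sum_jS_{ij}^2\lesssim1.$$
Set $\beta=f'(0)/f(0)$ and $\Theta=(I+\beta\operatorname{diag}(r)/n)^{-1/2}=I+\mathcal O(1/n)$. Then $D=nf(0)\Theta^{-2}$, so
$$L'=\frac1{f'(0)}\Theta\Big(A-\frac{A\mathbb 1\mathbb 1^TA}{\mathbb 1^TA\mathbb 1}\Big)\Theta.$$
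The matrix in parentheses annihilates $\mathbb 1$, and so is unchanged by multiplication by $P$ on both sides. Therefore
$$L'=\Theta\Big(PFP-\frac{\beta\,Prr^TP}{n^2+\beta\,\mathbb 1^Tr}\Big)\Theta.\tag{13}$$
The rank one term has norm $\mathcal O(1/n)$. ∎

Lemmas 2 and 3 prove (4).

### A.2. Decoupling

The second of the next two bounds shows that, along a delocalized vector, the error hardly reacts to a bounded rank change of $S$.

**Lemma 4.** *For $S,S'\in\mathcal S$ and a unit vector $v$,*
$$|v^T(E(S)-E(S'))v|\lesssim(\varepsilon+\|v\|_\infty)\,\|S-S'\|_F,\tag{14}$$
$$|v^T(E(S)-E(S'))v|\lesssim\|v\|_\infty^2\,\|S-S'\|_*.\tag{15}$$

*Proof.* Let $S_t=tS+(1-t)S'$, $\Gamma=\int_0^1g'[S_t]\,dt$ and $V=\operatorname{diag}(v)$. The quadratic form equals $\operatorname{tr}\big(V\Gamma V(S-S')\big)$.

Condition (a) is convex, so $|\Gamma_{ij}|\lesssim\varepsilon$ for $i\ne j$ and $|\Gamma_{ii}|\lesssim1$. Hence $\|V\Gamma V\|_F^2\lesssim\varepsilon^2+\|v\|_\infty^2$, which gives (14).

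On bounded sets $g'(x)=2\gamma x+\mathcal O(x^2)$. The absolute row sums of the symmetric matrix $g'[S_t]-2\gamma S_t$ are therefore $\mathcal O(\|S_t\|^2)$. Thus $\|\Gamma\|\lesssim1$ and $\|V\Gamma V\|\lesssim\|v\|_\infty^2$, which gives (15). ∎

Call a deterministic symmetric matrix $S$ *admissible* if $\mathbb P(S_O\in\mathcal S)\ge0.99$ for Haar distributed $O$. For a unit vector $u$, write $v_O=O^Tu$.

**Lemma 5.** *There is a constant $B_1$ such that, for large $n$, every admissible $S$ and every unit vector $u$, the set*
$$\mathcal A=\big\{O:\ S_O\in\mathcal S,\ \ \|v_O\|_\infty\le B_1\varepsilon,\ \ |v_O^TE(S_O)v_O|\le B_1\varepsilon^2\big\}$$
*has measure at least $1/2$.*

*Proof.* Let $O_1,O_2$ be independent Haar elements and put $v=O_2^Tu$. We construct $U\in\mathbb G$ with $U^TO_1^Tu=v$. The components of $O_1^Tu$ and $v$ in $\mathcal V_a$ have the same length. If this length is zero, let $U$ be the identity on $\mathcal V_a$. Otherwise the two components almost surely span a plane. On that plane let $U^T$ be the unique rotation taking the first to the second, and let it fix the orthogonal complement in $\mathcal V_a$.

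Set $O=O_1U$, so that $v_O=v$. For fixed $O_0\in\mathbb G$, replacing $(O_1,O_2)$ by $(O_1O_0,O_2O_0)$ preserves their law. It replaces $U$ by $O_0^TUO_0$, and hence $O$ by $OO_0$. Thus $O$ is Haar distributed.

The matrix $U-I$ has rank at most $2K$ and norm at most $2$. Therefore $\|S_O-S_{O_1}\|_*\le8K\|S\|\lesssim1$. By admissibility and (10), with probability at least $0.97$ both matrices lie in $\mathcal S$ and $\|v\|_\infty\lesssim\varepsilon$. On that event (15) gives
$$|v^TE(S_O)v-v^TE(S_{O_1})v|\lesssim\varepsilon^2.$$

Now $v$ is independent of $O_1$. Decompose $u=u^{0}+\sum_au^{a}$, with $u^0$ in the span of the $j_a$ and $u^a\in\mathcal V_a$. Then
$$\mathbb E\,vv^T=u^0(u^0)^T+\sum_a\frac{\|u^a\|^2}{n_a-1}\Big(P_a-\frac{j_aj_a^T}{n_a}\Big).$$
Condition on $O_1$ with $S_{O_1}\in\mathcal S$. By (c), the mean of $v^TE(S_{O_1})v$ is $\mathcal O(\varepsilon^2)$. By (b), this quantity is $\mathcal O(\varepsilon)$-Lipschitz in $O_2$. By (F3), it lies within $\mathcal O(\varepsilon/\sqrt n)$ of its mean with probability at least $0.99$. Hence $\mathbb P(O\in\mathcal A)\ge0.96$ if $B_1$ is large enough. ∎

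### A.3. Proof of (3)

Fix an admissible $S$, a unit vector $u$ and $t\ge\log n$. By (9) and Lemma 5, outside an event of probability $e^{-t}$ there is $O'\in\mathcal A$ with $\|O-O'\|_F\lesssim\sqrt{t/n}$. Note that $\|S_O-S_{O'}\|_F\le2\|S\|\,\|O-O'\|_F$. If also $S_O\in\mathcal S$, then (b) and (14) yield
$$\begin{aligned}|v_O^TE(S_O)v_O|&\le2\|E(S_O)\|\,\|v_O-v_{O'}\|+\big|v_{O'}^T\big(E(S_O)-E(S_{O'})\big)v_{O'}\big|+B_1\varepsilon^2\\&\lesssim\varepsilon\sqrt{t/n}.\end{aligned}\tag{16}$$

Now let $S$ be the sample matrix and $O$ an independent Haar element. Choose $B$ such that $\mathbb P(S\notin\mathcal S)\le n^{-s-1}$. By (8) and Markov's inequality, $S$ is admissible and $S_O\in\mathcal S$, except with probability $101n^{-s-1}$.

Condition on an admissible $S$. The matrix $\hat L'(S)$ has at most $n^4$ spectral projectors $\Pi$ of the kind in the theorem. Each commutes with $P$, so $\Pi P$ is a projector of rank at most $m=\operatorname{rank}\Pi$. Apply (16) to a $1/4$-net of the unit sphere of its range, with
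$$t=m\log9+(s+5)\log n.$$
By (F2) and a union bound, outside an event of probability $n^{-s-1}$, the condition $S_O\in\mathcal S$ implies
$$\big\|(O^T\Pi O)\,PE(S_O)P\,(O^T\Pi O)\big\|\lesssim\varepsilon\sqrt{(m+\log n)/n}\quad\text{for all }\Pi.$$
By (8), the matrices $O^T\Pi O$ are exactly the corresponding projectors of $\hat L'(S_O)$, and $S_O$ has the law of $S$. Lemma 3 now gives (3). ∎

## APPENDIX B. PROOFS OF LEMMA 1 AND THEOREMS 2 AND 3

*Proof of Lemma 1.* The matrix $\hat L'$ differs from $H=W^TW/p+\Delta$ by a matrix of bounded rank. Since $n\eta/\kappa(x)\ge1$, interlacing reduces the claim to $H$.

First fix $z=x+\mathrm i\eta$ with $\log n/(n\kappa)\le\eta\le\kappa$, where $\kappa=\kappa(x)$. Put
$$G=(H-z)^{-1},\qquad q_a=\frac1n\operatorname{Im}\operatorname{tr}P_aG=\frac\eta n\|P_aG\|_F^2.$$
Let $i\in\mathcal C_a$, and let a superscript $(i)$ denote deletion of sample $i$. The Schur complement formula gives
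$$\frac1{|G_{ii}|}\ge-\operatorname{Im}\frac1{G_{ii}}\ge\zeta_i^T\Psi_i\zeta_i,\qquad\Psi_i=\frac1{p^2}C_a^{1/2}W^{(i)}(\operatorname{Im}G^{(i)})W^{(i)T}C_a^{1/2}.$$
The matrix $\Psi_i$ is positive semidefinite and independent of $\zeta_i$. By [16, Lemma 1], with probability at least $1-e^{-t}$,
$$\zeta_i^T\Psi_i\zeta_i\ge\operatorname{tr}\Psi_i-2\sqrt t\,\|\Psi_i\|_F\ge\tfrac12\operatorname{tr}\Psi_i-2t\|\Psi_i\|.$$
W.h.p. $\|Z\|\lesssim\sqrt n$, and then $\|\Psi_i\|\lesssim1/(n\eta)$. Taking $t$ to be a multiple of $\log n$, we obtain w.h.p., for all $i$,
$$1/|G_{ii}|\ge\tfrac12\operatorname{tr}\Psi_i-\mathcal O(\kappa).\tag{17}$$

The rows of class $a$ in the identity $(H^{(i)}-z)G^{(i)}=I$ read
$$(d_a-z)P_a^{(i)}G^{(i)}=P_a^{(i)}-\tfrac1pP_a^{(i)}Z^{(i)T}C_a^{1/2}W^{(i)}G^{(i)}.$$
Take squared Frobenius norms and multiply by $\eta/n$. This gives
$$\kappa^2q_a^{(i)}\le2\eta+\frac{2\|Z\|^2}n\operatorname{tr}\Psi_i.$$
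After padding $G^{(i)}$ with zeros, $G-G^{(i)}$ has rank one and norm at most $2/\eta$. So $|q_a-q_a^{(i)}|\le2/(n\eta)\le2\kappa$. Together with (17), this provides constants $\nu,B'>0$ such that
$$1/|G_{ii}|\ge\nu\kappa^2q_a-B'\kappa\qquad(i\in\mathcal C_a).$$
Either $q_a\le2B'/(\nu\kappa)$, or $q_a\le\max_{i\in\mathcal C_a}|G_{ii}|\le2/(\nu\kappa^2q_a)$. In both cases $q_a\lesssim1/\kappa$. The number of eigenvalues of $H$ in $[x-\eta,x+\eta]$ is at most $2n\eta\sum_aq_a\lesssim n\eta/\kappa$.

It remains to make the bound uniform. By a union bound it holds w.h.p. for all pairs $(x',\eta')\in(n^{-1}\mathbb Z)^2$ in the range just treated, with $x'$ in any fixed bounded interval. The claim is trivial if $\eta\ge\kappa(x)/4$. For smaller $\eta$ we may assume $|x|\le\|H\|+1\lesssim1$. Choose a grid point with $|x'-x|\le1/n$ and $\eta'\in[2\eta,3\eta]$. Then $\kappa(x')\ge3\kappa(x)/4$, the pair $(x',\eta')$ is in the treated range, and its interval contains $[x-\eta,x+\eta]$. ∎

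*Proof of Theorem 2.* Work on the events of Theorem 1 and Lemma 1, and write $\kappa=\kappa(x)$. Let $\Pi_0$ be the spectral projector of $\hat L'$ on $\{|\lambda-x|\le\eta\}$. For $l\ge1$, let $\Pi_l$ be the one on $\{2^{l-1}\eta<|\lambda-x|\le2^l\eta\}$. The spectrum has bounded diameter and $\eta\ge1/n$, so only $\mathcal O(\log n)$ of these are nonzero. On the range of $\Pi_l$ we have $R_z\succeq2^{l-1}\eta$.

For $l\le l'$, Lemma 1 gives $\operatorname{rank}(\Pi_0+\dots+\Pi_{l'})+\log n\lesssim n2^{l'}\eta/\kappa$. By (3),
$$\big\|\Pi_lR_z^{-1/2}\mathcal ER_z^{-1/2}\Pi_{l'}\big\|^2\lesssim\frac1{2^{l+l'}\eta^2}\cdot\frac{2^{l'}\eta\log n}{n\kappa}=2^{-l}\frac{\log n}{n\eta\kappa}.$$
The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Summing over $l$ and over the $\mathcal O(\log n)$ values of $l'$ proves the theorem. ∎

The same decomposition shows that
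$$\operatorname{tr}R_z^{-1}\lesssim n\log n/\kappa(x).\tag{18}$$

*Proof of Theorem 3.* For $\kappa(x)>0$ put $\eta(x)=B_2\log^2n/(n\kappa(x))$. By Theorem 2 we can choose $B_2\geq1$ such that
$$\big\|R_{x+\mathrm it}^{-1/2}\,\mathcal E\,R_{x+\mathrm it}^{-1/2}\big\|\le\tfrac12\sqrt{\eta(x)/t}\qquad\text{for all }t\ge\eta(x).\tag{19}$$
Below we abbreviate $\eta=\eta(x)$, $z=x+\mathrm i\eta$ and $R=R_z$.

*Eigenvalues.* Take $x=\hat\lambda_k$. By (19),
$$\hat L'-\tfrac12R\preceq L'\preceq\hat L'+\tfrac12R.$$
The functions $t\mapsto t\pm\frac12|t-z|$ are increasing, so the $k$-th eigenvalues of the outer matrices are $\hat\lambda_k\pm\eta/2$. Hence $|\lambda_k-\hat\lambda_k|\le\eta/2$. Weyl's inequality and (4) give the other bound in (5).

*A weighted bound.* Suppose that $L'u=\lambda u$, $\|u\|=1$ and $|\lambda-x|\le\eta$. Multiply $(\hat L'-z)u=(\lambda-z)u-\mathcal Eu$ by $R^{-1/2}$ and use (19). This gives $\|R^{1/2}u\|\le\sqrt{2\eta}+\frac12\|R^{1/2}u\|$, so
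$$\|R^{1/2}u\|\le3\sqrt\eta.\tag{20}$$

*Angles.* Take $x=\hat\lambda_k$ and $\delta=\delta_k$. Since $\sigma_k\ge1/\delta$, the bound (6) is trivial unless $\delta\ge\eta$. Write $u_k=\alpha\hat u_k+y$ with $y\perp\hat u_k$. On $\hat u_k^\perp$ we have $R\succeq\delta$, so (20) gives $\|y\|\le3\sqrt{\eta/\delta}$.

For the other bound, let $G_\perp$ be the inverse of $\hat L'-\lambda_k$ on $\hat u_k^\perp$, extended by zero. It exists because $|\hat\lambda_j-\lambda_k|\ge|\hat\lambda_j-x|/2$ for $j\ne k$. The eigenvalue equation gives
$$y=-\alpha G_\perp\mathcal E\hat u_k-G_\perp\mathcal Ey.$$
Let $t\ne x$ be an eigenvalue of $\hat L'$ of multiplicity $m$. By (3) for the set $\{x\}\cup\{t\}$, the component of $\mathcal E\hat u_k$ in its eigenspace has squared norm $\mathcal O(m\log^2n/n^2)$. Hence
$$\|G_\perp\mathcal E\hat u_k\|\lesssim\sigma_k\log n/n\le\eta\sigma_k.$$
Next put $\tilde R=R_{x+\mathrm i\delta}$. On $\hat u_k^\perp$ we have $\tilde R\preceq\sqrt2R$, so $\|\tilde R^{1/2}y\|\lesssim\sqrt\eta$. By (19),
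$$\|G_\perp\mathcal Ey\|\le\|G_\perp\tilde R^{1/2}\|\,\|\tilde R^{-1/2}\mathcal E\tilde R^{-1/2}\|\,\|\tilde R^{1/2}y\|\lesssim\delta^{-1/2}\sqrt{\eta/\delta}\,\sqrt\eta\le\eta\sigma_k.$$
This proves (6).

*Delocalization.* By (8) and (10), w.h.p. $\hat L'$ has an orthonormal eigenbasis whose entries are all $\mathcal O(\varepsilon)$. Take $x=\lambda_k$. By (18),
$$(R^{-1})_{ii}\lesssim\varepsilon^2\operatorname{tr}R^{-1}\lesssim\log^2n/\kappa(x).$$
The Cauchy–Schwarz inequality and (20) give $|u_k(i)|^2\le9\eta\,(R^{-1})_{ii}$, which proves (7). ∎

## APPENDIX C. PROOFS FOR THE SPECIAL CASE

*Proof of Proposition 1.* We may take $X=Z$, and we work on the event that $S\in\mathcal S$ and $\|Z\|\lesssim\sqrt n$. Write $E=E(S)$. The empirical mean $\bar\zeta=Z\mathbb 1/n$ has bounded norm. Put
$$\chi_i=\|\zeta_i\|^2/p-1,\qquad\omega_i=\big(\|\bar\zeta\|^2-2\zeta_i^T\bar\zeta\big)/p.$$
Then $S_{ii}-1=\chi_i+\omega_i$, the $\chi_i$ are independent, and
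$$E_{ii}=g'(1)(\chi_i+\omega_i)+\mathcal O(\varepsilon^2),\qquad\sum_i\omega_i^2\lesssim\frac1n,\qquad g'(1)\ne0.\tag{21}$$

(i) By Lemma 3 and (b), $\mathcal E_{ii}=E_{ii}+\mathcal O(\varepsilon^2)$. The Berry–Esseen theorem gives $\mathbb P(\sqrt{p/2}\,\chi_i>\frac12\sqrt{\log n})\ge n^{-1/4}$ for large $n$. So $\max_i\chi_i\gtrsim\varepsilon$ with probability tending to one, and (21) proves the claim.

(ii) Taking traces in (13), we find
$$\operatorname{tr}\mathcal E=\operatorname{tr}PEP-\frac\beta n\sum_ir_i(PFP)_{ii}+\mathcal O(1/n).$$
Here $(PFP)_{ii}=1+d+\mathcal O(\varepsilon)$ and $|r_i|\lesssim1$. By (c), $\sum_ir_i=nd+\gamma n^2/p+\mathcal O(\log n)$. The second term is therefore deterministic up to $o(1)$. Again by (c),
$$\operatorname{tr}PEP=g'(1)(\operatorname{tr}S-n)+\sum_i\psi(S_{ii})-\gamma n/p+o(1),$$
where $\psi(t)=g(t)-d-g'(1)(t-1)$. Within distance $\mathcal O(\varepsilon)$ of $1$ we have $|\psi'|\lesssim\varepsilon$. After clipping as in Lemma 2, the sum $\sum_i\psi(S_{ii})$ is an $\mathcal O(\varepsilon)$-Lipschitz function of $Z$. It is thus deterministic up to a term that vanishes in probability.

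Finally, $p\operatorname{tr}S$ is chi-squared with $p(n-1)$ degrees of freedom. After a deterministic centering, $\operatorname{tr}\mathcal E$ therefore converges in law to $\mathcal N(0,2g'(1)^2/c)$. This law has a bounded density, and the claim follows from
$$n\max_k|\lambda_k-\hat\lambda_k-s_{k,n}|\ge\Big|\operatorname{tr}\mathcal E-\sum_ks_{k,n}\Big|.$$

(iii) Here $g$ vanishes near $0$, so $E$ is diagonal. By (21), only $\mathcal O(\sqrt n)$ indices have $|\omega_i|>n^{-3/4}$. Since $c<1/2$, the central limit theorem and the law of large numbers show that, for small $\nu$, at least $p+4$ of the $E_{ii}$ exceed $2\nu/\sqrt n$ with probability tending to one.

By Lemma 3 and $S\succeq0$, we have $L'\succeq P(dI+E)P-\mathcal O(1/n)I$. The matrix $P(dI+E)P$ differs from $dI+E$ by a matrix of rank at most two. Hence $\lambda_{p+2}\ge d+\nu/\sqrt n$. On the other hand, $\hat L'-dI$ has rank at most $p+1$, so $\hat\lambda_{p+2}\le d$. ∎

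*Proof of Corollary 1.* We use [13, Theorem 1.1]. It concerns a real $N$-variate Wishart matrix with $p$ degrees of freedom and covariance $\operatorname{diag}(\ell_n,1,\dots,1)$, where $\ell_n>0$. If $m_n(1-\sqrt{p/N}(\ell_n-1))\to w\in(-\infty,\infty]$, then its leading eigenvalues $\xi_k$ satisfy, jointly,
$$\frac{m_n^2}{\sqrt{Np}}\big(\xi_k-(\sqrt N+\sqrt p)^2\big)\Rightarrow-\Lambda_{k-1}.\tag{22}$$

Express $XP$ in an orthonormal basis of $\mathbb 1^\perp$ whose first vector is parallel to $Pj_1$. Its columns become independent Gaussian vectors $y_1,\dots,y_N$ with covariance $I_p$. All are centered except $y_1$, for which $\|\mathbb Ey_1\|^2=p\theta_n$. By rotational invariance in $\mathbb R^p$, the nonzero eigenvalues of $pS$ have the law of those of
$$\rho\,e_1e_1^T+\sum_{j\ge2}y_jy_j^T,\qquad\rho=\|y_1\|^2,$$
where $e_1$ is a fixed unit vector. These eigenvalues are nondecreasing in $\rho$, and $\rho/p=1+\theta_n+\mathcal O_{\mathbb P}(n^{-1/2})$.

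The spiked Wishart matrix has the same representation, with $\rho$ distributed as $\ell_n\chi^2_p$. The two choices $\ell_n=1+\theta_n\pm n^{-2/5}$ give the same $w$, because $m_n\asymp n^{1/3}$. Using the same $y_2,\dots,y_N$ in all three matrices, these two models bound the eigenvalues of ours from above and below with probability tending to one. Hence (22) holds for $pS$.

By the condition on $d$, with probability tending to one the leading eigenvalues of $\hat L'=S+dP$ are those of $S$ shifted by $d$, with the same eigenvectors, and $\kappa(\hat\lambda_k)=1$. Since $m_n^2\log^2n/n\to0$, the bound (5) transfers the limit to $\lambda_k$. The $\Lambda_k$ are distinct, so $\delta_k\ge n^{-3/4}$ with probability tending to one. Then (6) gives $\sin\angle(u_k,\hat u_k)\lesssim n^{-1/8}\log n$. ∎
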